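\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\Cx}{\mathcal{C}_\xi}
\newcommand{\CH}{\mathcal{C}^{\mathrm H}}
\newcommand{\Mix}{\mathcal{M}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Nakagami-Hoyt Bounds on MIMO Capacity under Non-Gaussian I.I.D. Fading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The ergodic capacity, with isotropic input, of a multiple-input multiple-output (MIMO) channel with independent and identically distributed entries is compared with that of the Nakagami-Hoyt channel having the same second moments. The latter is known exactly. Let $N\le M$ be the two antenna numbers. For every fading law of finite variance and $M\ge2$, the capacity is at most the Hoyt capacity at $M/(M-1)$ times the power, so it exceeds the Hoyt value by at most two bits. For zero-mean laws with finite fourth moment and polynomially decaying characteristic function, the two capacities differ by at most a constant times $N/M$. The constant does not depend on the antenna numbers, the power, or the gain imbalance between the two quadratures. For a fixed law of this kind which is not confined to a line, the difference is found explicitly up to $o(N/M)$ as $M\to\infty$, uniformly in $N$ and in the power. Nakagami-$m$ and Weibull fading with uniform phase are included. The distribution-free bound comes from an inequality of Alexandrov-Fenchel type for the capacity.
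\end{abstract}

\begin{IEEEkeywords}
Alexandrov-Fenchel inequality, channel capacity, fading distributions, Hoyt distribution, MIMO channels, Nakagami-$m$ distribution, random determinants, universality.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{M}{any} distributions are used to describe measured fading, among them the Rayleigh, Hoyt, Nakagami-$m$ and Weibull laws \cite{SA}. With a single antenna at each end, the ergodic capacity for any of them is a one-dimensional integral. In a multiple-input multiple-output (MIMO) system the capacity depends on the singular values of the channel matrix, and formulas for arbitrary array sizes rely on the entries being Gaussian.

For independent and identically distributed (iid) entries, Telatar \cite{Tel} solved the Rayleigh case. Kumar and Pandey \cite{KP} solved the Nakagami-$q$ (Hoyt) case, where the real and imaginary parts have unequal variances. They identified it with the crossover between the Laguerre orthogonal and unitary ensembles, and found numerically that the capacity falls as $q$ decreases. For Nakagami-$m$ fading there are exact results for very small arrays \cite{FLC} and bounds based on majorization \cite{ZWJ}.

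General fading laws have mostly been studied for large arrays at a fixed signal-to-noise ratio (SNR). The capacity per antenna then depends only on the variance of the entries \cite{VS,KM}. The term of order one involves their pseudo-variance and fourth cumulant \cite{HLN,BPZ,ZS}; see \cite{Corr} for recent work on correlated channels. These expansions are not uniform in the SNR. For square arrays at high SNR the smallest singular values become important. At infinite SNR, the central limit theorems of \cite{NVdet,BPZdet} locate the log-determinant of an $N\times N$ matrix to within $o(\sqrt{\ln N})$. Finer comparisons in distribution are known when four moments of the entries agree; see \cite{TVdet} for Wigner matrices.

Our aim is to show that the exact result of \cite{KP} controls the capacity of non-Gaussian channels at all array sizes and powers simultaneously. Let $N\le M$ be the antenna numbers, and compare a given iid channel with the Hoyt channel of the same second moments. We prove three results.
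\begin{itemize}
\item For $M\ge2$, no law of finite variance gains more over the Hoyt channel than a factor $M/(M-1)$ in power (Theorem \ref{upper}).
\item For zero-mean laws with finite fourth moment and polynomially decaying characteristic function, the capacities differ by $O(N/M)$, uniformly in the power and across the whole crossover (Theorem \ref{gap}).
\item For a fixed law of this kind with $q>0$, the difference is explicit up to $o(N/M)$ as $M\to\infty$, again uniformly in the power (Theorem \ref{exact}).
\end{itemize}
These errors refer to the total capacity, not the capacity per antenna. We know of no earlier estimate for general fading whose error stays bounded over all sizes and powers. The correction term in the third result is the known one at fixed SNR \cite{HLN,BPZ,ZS}. What is new there is its uniform validity, which also gives the constant term of the mean log-determinant.

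The first result rests on an inequality with the same form as the Alexandrov-Fenchel inequality for mixed volumes \cite{Sch}. The step from positive definiteness in two variables to bounds on energies in many variables is known in potential theory \cite{Bil}. The other two results use Lindeberg's replacement method and require a certain random vector to be spread over all antennas. We establish this by reducing to a bounded number of coordinates, an idea taken from Tao and Vu \cite{TVsv} and Nguyen and Vu \cite{NVnormal}. An auxiliary Gaussian matrix makes the reduction exact at every SNR.

Section \ref{secF} describes the fading laws. Section \ref{secM} gives the channel model and the inequality for mixed capacities. The capacity estimates are stated in Section \ref{secC}, and Section \ref{secEnd} concludes. The proofs are in Appendices A to D.

\section{Fading Distributions}
\label{secF}

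A fading coefficient is a complex random variable $\xi$ with $\E|\xi|^2=1$. A constant phase has no effect on capacity, so we assume that $\E\xi^2$ is real and nonnegative. We put
\begin{equation}
b=\E\xi^2=\frac{1-q^2}{1+q^2},\qquad 0\le q\le1 .
\end{equation}
The Hoyt variable matched to $\xi$ is
\begin{equation}
g=\sqrt{\tfrac{1+b}{2}}\,g_1+\jj\sqrt{\tfrac{1-b}{2}}\,g_2,
\end{equation}
where $g_1,g_2$ are independent standard real Gaussians. It is one-sided Gaussian for $q=0$ and Rayleigh for $q=1$. The fourth cumulant of a zero-mean $\xi$ is
\begin{equation}
\kappa=\E|\xi|^4-2-b^2 .
\end{equation}

Let $A\ge3$. We call $\xi$ \emph{$A$-regular} if $\E\xi=0$ and every real linear combination $\eta$ of $\re\xi$ and $\im\xi$ satisfies
\begin{equation}
\label{reg}
\E\eta^4\le Av^2,\qquad |\E e^{\jj\eta}|\le(1+v)^{-1/A},\qquad\text{where } v=\E\eta^2 .
\end{equation}
Every Hoyt variable is $3$-regular. Condition (\ref{reg}) is preserved by real-linear maps of the plane, including singular ones. Thus attenuating one quadrature by any amount, and renormalizing, leaves $A$ unchanged.

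Suppose that $\xi$ has zero mean and finite fourth moment, and that its characteristic function is $O(|z|^{-\epsilon})$ for some $\epsilon>0$. Then its covariance is nonsingular, and the characteristic function has modulus below one away from the origin. Considering small, intermediate and large $v$ separately shows that $\xi$ is $A$-regular for some $A$. The same holds for real $\xi$ with such decay on the line.

In particular, let $\xi=Re^{\jj\theta}$ with $\theta$ uniform and independent of $R$. The characteristic function is $\E J_0(R|z|)$, so it suffices that $\E R^4$ and some negative moment of $R$ be finite. This covers Nakagami-$m$ fading ($\kappa=1/m-1$), Weibull and lognormal fading, and the uniform law on the unit circle ($\kappa=-1$).

\section{MIMO Channel Model and Mixed Capacities}
\label{secM}

The channel is $y=Hx+n$, with $N_t$ inputs, $N_r$ outputs and unit white Gaussian noise. The receiver knows $H$. The input is isotropic Gaussian with total power $\mathcal P$, and $\rho=\mathcal P/N_t$. Put $M=\max(N_t,N_r)$ and $N=\min(N_t,N_r)$. Transposition preserves singular values, so we take $H$ to be $M\times N$, with columns $h_1,\dots,h_N$. The mutual information in nats is
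\begin{equation}
\mathcal I=\ln\det\Big(I+\rho\sum_{a=1}^Nh_ah_a^\dag\Big).
\end{equation}

When the entries are iid copies of $\xi$ we write $\Cx(\rho)=\E\,\mathcal I$. As in \cite{KP}, we call this the ergodic capacity. The isotropic input is optimal whenever $\xi$ and $-\xi$ have the same law \cite{ATZ}. For Hoyt entries we write
\begin{equation}
\label{hoyt}
\CH_q(\rho)=\int_0^\infty\ln(1+\rho\lambda)\,R_1(\lambda;1;\tau)\,d\lambda,\qquad e^{-\tau}=b,
\end{equation}
where $R_1$ is the level density, given in \cite{KP} as a series of Laguerre polynomials. That series makes our bounds computable, but the proofs do not use it.

More generally, let the columns be independent with laws $\mu_1,\dots,\mu_N$ on $\mathbb C^M$ having finite second moments. The entries within a column may be dependent. We call $\Mix(\mu_1,\dots,\mu_N)=\E\,\mathcal I$ the \emph{mixed capacity}, and write $\Mix[\mu]=\Mix(\mu,\dots,\mu)$.

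\begin{theorem}
\label{AF}
For $N\ge2$ and all such laws,
\begin{equation}
\label{af}
2\Mix(\mu,\nu,\mu_3,\dots,\mu_N)\ge\Mix(\mu,\mu,\mu_3,\dots,\mu_N)+\Mix(\nu,\nu,\mu_3,\dots,\mu_N).
\end{equation}
Consequently, for every $N$,
\begin{equation}
\label{mean}
\Mix(\mu_1,\dots,\mu_N)\ge\frac1N\sum_{a=1}^N\Mix[\mu_a].
\end{equation}
The capacity is also concave in the column law: if $\mu=\int\mu_\omega\,dP(\omega)$ is a mixture, then
\begin{equation}
\label{conc}
\Mix[\mu]\ge\int\Mix[\mu_\omega]\,dP(\omega).
\end{equation}
\end{theorem}

\begin{corollary}
\label{cor}
The following hold for all $M$, $N$ and $\rho$.
\begin{enumerate}
\item[(a)] $\CH_q(\rho)$ is nondecreasing in $q$.
\item[(b)] Suppose the columns are independent zero-mean Gaussian vectors with $\E h_ah_a^\dag=I$ and arbitrary pseudo-covariances $\E h_ah_a^T$. Then $\CH_0(\rho)\le\E\,\mathcal I\le\CH_1(\rho)$.
\item[(c)] Among iid channels with a given envelope law, an independent uniform phase maximizes $\Cx$. Among phases independent of the envelope and invariant under a shift by $\pi$, a random sign minimizes it.
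\end{enumerate}
\end{corollary}

Part (a) proves the trend observed in \cite{KP}. Part (b) allows each path its own Hoyt parameter and orientation. Independence of the columns is needed there. Indeed, the $2\times2$ Alamouti matrix built from two Rayleigh variables has uncorrelated entries, yet its $\E\ln\det H^\dag H=2\psi(2)$ exceeds the Rayleigh value $\psi(1)+\psi(2)$. Here $\psi$ is the digamma function. Theorem \ref{AF} and Corollary \ref{cor} are proved in Appendix A.

\section{Shannon Channel Capacity}
\label{secC}

The first estimate requires nothing beyond $\E|\xi|^2=1$. The law may be discrete or have nonzero mean.

\begin{theorem}
\label{upper}
For every fading law, every $M\ge2$, $N\le M$ and $\rho>0$,
\begin{equation}
\label{up}
\Cx(\rho)\le\CH_q\Big(\frac{M}{M-1}\,\rho\Big)\le\CH_q(\rho)+N\ln\frac M{M-1}.
\end{equation}
The same bounds hold for $\Mix[\mu]$ whenever a column $h$ of law $\mu$ has $\E h^\dag h=M$ and $\E h^Th=bM$.
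\end{theorem}

The last term in (\ref{up}) is at most $2\ln2$, that is, two bits. The power factor is optimal to first order in $1/M$. To see this take $\xi=\pm1$ with equal probabilities, $N=1$ and $\rho\to\infty$. Any valid factor must then be at least $\frac M2e^{-\psi(M/2)}=1+M^{-1}+O(M^{-2})$. The theorem is proved in Appendix B.

For regular laws the comparison is two-sided, and it extends to the distribution of $\mathcal I$. Let $\mathcal R_\xi(p)$ and $\mathcal R^{\mathrm H}_q(p)$ be the $p$-quantiles of $\mathcal I$ in the two channels. They are the rates supported at outage probability $p$.

\begin{theorem}
\label{gap}
There is a constant $c_A$, depending only on $A$, such that for every $A$-regular $\xi$, all $N\le M$ and all $\rho>0$,
\begin{equation}
\label{two}
|\Cx(\rho)-\CH_q(\rho)|\le c_A\frac NM
\end{equation}
and
\begin{equation}
\label{out}
\int_0^1|\mathcal R_\xi(p)-\mathcal R^{\mathrm H}_q(p)|\,dp\le c_A\frac NM+3 .
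\end{equation}
\end{theorem}

The Rayleigh channel cannot replace the Hoyt channel in this statement. For $M=N$ and $\rho\to\infty$,
\begin{equation}
\CH_1-\CH_0\longrightarrow\sum_{k=1}^N\big[\psi(k)-\psi(k/2)-\ln2\big]=\tfrac12\ln N+O(1).
\end{equation}
Since $c_A$ does not depend on $q$, regular channels follow the Hoyt curve through the whole of this unbounded drop, even when $q$ varies with $N$.

Some condition like the second one in (\ref{reg}) is also necessary. If $\xi=\pm1$ and $N\ge2$, then $H$ loses rank with positive probability, and the left side of (\ref{two}) diverges as $\rho\to\infty$.

To state the last result, let $\chi$ be the unique root in $(0,1)$ of
\begin{equation}
\label{chi}
\rho\,(1-\chi)(M-N\chi)=\chi .
\end{equation}

\begin{theorem}
\label{exact}
Fix a regular $\xi$ with $q>0$. There is a sequence $\epsilon_M\to0$, depending only on the law of $\xi$, such that for all $N\le M$ and all $\rho>0$,
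\begin{equation}
\label{ex}
\Big|\Cx(\rho)-\CH_q(\rho)+\frac{\kappa N}{2M}\chi^2\Big|\le\epsilon_M\frac NM .
\end{equation}
\end{theorem}

Thus the Nakagami-$m$ capacity equals Telatar's value plus $(1-1/m)N\chi^2/(2M)$, with an error that vanishes uniformly in the power. Equation (\ref{ex}) also shows that the constant in (\ref{two}) must depend on the fourth moment.

We may let $\rho\to\infty$ in (\ref{ex}) before $M\to\infty$. Then $\chi\to1$, and $\Cx(\rho)-N\ln\rho$ decreases to $\E\ln\det H^\dag H$. For square matrices with a fixed regular entry law and $\E\xi^2=0$, this gives
\begin{equation}
\E\ln|\det H|^2=\sum_{k=1}^N\psi(k)-\frac{\E|\xi|^4-2}{2}+o(1).
\end{equation}
Theorems \ref{gap} and \ref{exact} are proved in Appendix D, using the lemmas of Appendix C.

\section{Conclusion}
\label{secEnd}

The Hoyt capacity (\ref{hoyt}), taken at slightly increased power, bounds the capacity of every iid channel of finite variance with $M\ge2$. For regular laws it gives that capacity to within a constant at all sizes and powers. For a fixed regular law with $q>0$, one cumulant accounts for the remaining difference in large arrays.

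We have not tried to make $c_A$ small. Our proof of Theorem \ref{exact} gives no rate and is not uniform as $q\to0$. Two-sided estimates for correlated channels, or for channels with a line-of-sight component, are not treated here.

\appendices

\section{The Inequality for Mixed Capacities}

\emph{Proof of Theorem \ref{AF}.} Condition on $h_3,\dots,h_N$, and put
\[
F=\rho\Big(I+\rho\sum_{a\ge3}h_ah_a^\dag\Big)^{-1},\qquad u(h)=\frac{F^{1/2}h}{\sqrt{1+h^\dag Fh}} .
\]
The determinant formula for a rank-two update gives
\begin{equation}
\mathcal I=\text{const}+\ln(1+h_1^\dag Fh_1)+\ln(1+h_2^\dag Fh_2)+\ln\big(1-|u(h_1)^\dag u(h_2)|^2\big).
\end{equation}
The last term is bounded in modulus by $\ln(1+h_1^\dag Fh_1)$, so it is integrable. The other terms contribute equally to the two sides of (\ref{af}). With $U_k(h)=(u(h)u(h)^\dag)^{\otimes k}$, the last term equals $-\sum_{k\ge1}k^{-1}\operatorname{tr}[U_k(h_1)U_k(h_2)]$. The left side of (\ref{af}) minus the right side is therefore
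\begin{equation}
\sum_{k\ge1}\frac1k\,\E\Big\|\int U_k\,d(\mu-\nu)\Big\|_{\mathrm{HS}}^2\ge0 .
\end{equation}

For nonnegative integers $n=(n_1,\dots,n_N)$ with sum $N$, let $f(n)$ be the mixed capacity with $n_a$ columns of law $\mu_a$, minus $\sum_an_a\Mix[\mu_a]/N$. Among the minimizers of $f$ choose one with $\sum n_a^2$ largest. Suppose $n_a,n_{a'}\ge1$ with $a\ne a'$. By (\ref{af}), both points $n\pm(e_a-e_{a'})$ are minimizers too. One of them has a larger sum of squares, which is a contradiction. So the chosen point has a single nonzero entry, and $f$ vanishes there. Hence $f(1,\dots,1)\ge0$, which is (\ref{mean}).

Finally, $\Mix[\mu]$ is the average of $\Mix(\mu_{\omega_1},\dots,\mu_{\omega_N})$ over independent $\omega_a$ of law $P$. Thus (\ref{mean}) implies (\ref{conc}). \hfill$\blacksquare$

Given all columns but one, $\mathcal I$ is a constant plus $\ln(1+h^\dag Fh)$, where $h$ is the remaining column and $F\ge0$. Any comparison of $\E\ln(1+h^\dag Fh)$ that holds for all $F\ge0$ can therefore be applied to the columns one at a time.

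\begin{lemma}
\label{gauss}
Let $F\ge0$, and let $h$ be a zero-mean Gaussian vector with covariance $\Gamma$ as a vector in $\mathbb R^{2M}$. Then $\E\ln(1+h^\dag Fh)$ is concave in $\Gamma$.
\end{lemma}

\emph{Proof.} Let $\tilde F$ be the real $2M\times2M$ matrix of the form $h^\dag Fh$. The matrices $\Gamma^{1/2}\tilde F\Gamma^{1/2}$ and $\tilde F^{1/2}\Gamma\tilde F^{1/2}$ have the same eigenvalues. Hence $h^\dag Fh$ has the law of $z^T\tilde F^{1/2}\Gamma\tilde F^{1/2}z$, with $z$ standard Gaussian. This expression is linear in $\Gamma$. \hfill$\blacksquare$

\emph{Proof of Corollary \ref{cor}.} Multiply the pseudo-covariance of one Gaussian column by $t\in[-1,1]$. By Lemma \ref{gauss} the capacity is concave in $t$. It is also even, as the substitution $h\to\jj h$ shows. So it is nonincreasing on $[0,1]$. This gives (a) and the upper bound in (b).

By Takagi's factorization, a pseudo-covariance in (b) has the form $U\operatorname{diag}(b_i)U^T$, with $U$ unitary and $0\le b_i\le1$. It is a convex combination of such matrices with $b_i=\pm1$. Each of these describes a unitary image of a standard real Gaussian vector, and the law $\mu$ of such an image has $\Mix[\mu]=\CH_0$. Lemma \ref{gauss} and (\ref{mean}) now give the lower bound in (b).

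For (c), the column law with uniform phases is a mixture of images of the given column law under diagonal unitary matrices. Under the stated symmetry, the given law is in turn a mixture of such images of the law with random signs. A fixed unitary matrix does not change $\Mix[\mu]$, so (\ref{conc}) proves both claims. \hfill$\blacksquare$

\section{Proof of the Distribution-Free Bound}

Let $h$ have law $\mu$, and let $O$ be an independent Haar orthogonal $M\times M$ matrix. By (\ref{conc}), replacing $\mu$ with the law of $Oh$ does not decrease the capacity. It therefore suffices to prove, for every $F\ge0$, that
\begin{equation}
\label{one}
\E\ln\big(1+(Oh)^\dag F(Oh)\big)\le\E\ln\Big(1+\frac M{M-1}\,\mathbf g^\dag F\mathbf g\Big),
\end{equation}
where $\mathbf g$ has iid entries distributed as $g$.

Let $\Sigma$ be the $2\times2$ Gram matrix of $\re h$ and $\im h$. Given $h$, the vector $Oh$ has the law of $V\Sigma^{1/2}(1,\jj)^T$, where $V$ is a uniformly distributed real $M\times2$ matrix with orthonormal columns. Define
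\[
\Psi(w)=\E\ln\big(1+(Vw)^\dag F(Vw)\big),\qquad w\in\mathbb C^2 .
\]
This function is continuous and plurisubharmonic. It is invariant under real rotations of $w$ and under multiplication by a phase. Let $w_\pm$ be the coordinates of $w$ in the basis $(1,\pm\jj)^T/\sqrt2$. The two symmetries together rotate the phases of $w_+$ and $w_-$ independently. A plurisubharmonic function on $\mathbb C^2$ with this invariance is a convex, coordinatewise nondecreasing function of $(\ln|w_+|,\ln|w_-|)$.

Let $Z$ be a standard real Gaussian $M\times2$ matrix. Write $Z=VT$, where $T=(Z^TZ)^{1/2}$ is independent of $V$, and denote the eigenvalues of $T$ by $p\pm r$. Then $T$ is $pI$ plus $r$ times a uniformly distributed reflection. Hence
\[
(Tw)_\pm=p\,w_\pm+r\,e^{\mp\jj\theta}w_\mp ,
\]
with $\theta$ uniform and independent of $(p,r)$. Averaging over $\theta$ gives $\E\ln|(Tw)_\pm|\ge\E\ln p+\ln|w_\pm|$. Jensen's inequality and monotonicity then give
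\begin{equation}
\label{psh}
\E\Psi(Tw)\ge\Psi\big(e^{\E\ln p}\,w\big).
\end{equation}
The case $w_+w_-=0$ follows by continuity.

The singular values of $Z$ have density proportional to $(s_1s_2)^{M-2}|s_1^2-s_2^2|e^{-(s_1^2+s_2^2)/2}$. In the variables $x=p^2-r^2$ and $y=r^2$ this becomes $x^{M-2}e^{-x}e^{-2y}$. Therefore
\[
\E e^{-tp^2}=(1+t)^{-(M-1)}(1+t/2)^{-1}\le(1+t)^{-(M-1/2)} .
\]
The right side is the Laplace transform of a gamma law. From
\begin{equation}
\label{fru}
\ln x=\int_0^\infty(e^{-t}-e^{-tx})\frac{dt}t
\end{equation}
and the standard inequality $\psi(x+\frac12)>\ln x$, we get $\E\ln p^2\ge\psi(M-\frac12)>\ln(M-1)$. Thus (\ref{psh}) yields
\[
\Psi(w)\le\E\Psi\big(Tw/\sqrt{M-1}\big).
\]

Take $w=\Sigma^{1/2}(1,\jj)^T$. The right side is then $\E\ln(1+\tilde h^\dag F\tilde h)$ for $\tilde h=Zw/\sqrt{M-1}$. This vector has iid Gaussian entries with real covariance $\Sigma/(M-1)$. Now average over $h$ and use Lemma \ref{gauss}. Since $\E\Sigma=M\operatorname{diag}(\frac{1+b}2,\frac{1-b}2)$, we obtain (\ref{one}).

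The second inequality in (\ref{up}) holds because $H$ has at most $N$ nonzero singular values. \hfill$\blacksquare$

\section{Gaussian Vectors with Resolvent Covariance}

From now on $\xi$ is $A$-regular, $d=\lfloor6A\rfloor+1$, and $c$ denotes constants depending only on $A$. Call a real random vector \emph{admissible} if it consists of independent blocks of length one or two, each having zero mean, identity covariance, and linear combinations that satisfy (\ref{reg}). The next lemma follows the method of \cite{RV}.

\begin{lemma}
\label{ball}
Let $x$ be admissible, $u$ a unit vector and $\Pi$ an orthogonal projection of rank $d$. Then $\E(u^Tx)^4\le A$ and $\E|\Pi x|^{-6}\le c$.
\end{lemma}

\emph{Proof.} The first bound follows by expanding the fourth power, since $A\ge3$.

Put $\gamma=1/(2A)$. By (\ref{reg}), $|\E e^{\jj y^Tx}|\le\prod_i(1+y_i^2)^{-\gamma}$. Write $\Pi=U^TU$ with $UU^T=I_d$. Write the columns of $U$ as $\sqrt{\beta_i}\,u_i$ with $|u_i|=1$, so that $\beta_i\le1$ and $\sum\beta_iu_iu_i^T=I_d$. For such a system and a standard Gaussian $z\in\mathbb R^d$, the geometric Brascamp-Lieb inequality \cite{Ball} states that
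\[
\E\prod_if(u_i^Tz)^{\beta_i}\le(\E f(z_1))^d\qquad\text{for } f\ge0 .
\]
Since $1+\beta y\ge(1+y)^\beta$ for $y\ge0$ and $0\le\beta\le1$, we get
\[
\E e^{-t|\Pi x|^2/2}\le\E\prod_i\big(1+t\beta_i(u_i^Tz)^2\big)^{-\gamma}\le\big(\E(1+tz_1^2)^{-\gamma}\big)^d\le\min(1,c\,t^{-\gamma d}).
\]
Multiply by $t^2$ and integrate over $t>0$. The integral is finite because $\gamma d>3$. \hfill$\blacksquare$

Let $Y$ be an $n\times n'$ matrix, $n'\ge0$, with independent entries, each distributed as $\xi$ or as $g$. Put
\[
G=(I+\rho YY^\dag)^{-1}.
\]
Given $Y$, let $\zeta=\zeta^1,\dots,\zeta^m$ be independent circular Gaussian vectors with covariance $G$. Let $\mathcal N$ be their span, and put $\ell_i=\max\{|u_i|^2:u\in\mathcal N,\ |u|=1\}$.

We first describe $\mathcal N$ on a set $S$ of $k>m$ coordinates. Split the rows of $Y$ into $Y_S$ and $Y_{S^c}$. The Schur complement formula gives
\begin{equation}
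\label{schur}
(G_{SS})^{-1}=I+Y_SKY_S^\dag,\qquad K=\rho\,(I+\rho Y_{S^c}^\dag Y_{S^c})^{-1}.
\end{equation}
Let $\Omega_0$ and $\Omega$ be independent standard complex Gaussian matrices, of sizes $(k-m)\times k$ and $(k-m)\times n'$. Put $P=\Omega K^{1/2}$ and
\begin{equation}
\label{rep}
[\,y_l\,]_{l\in S}=\Omega_0+PY_S^\dag .
\end{equation}
Given $Y$, this matrix has the law of $\Omega_0(G_{SS})^{-1/2}$. Its kernel is therefore distributed as the image under $(G_{SS})^{1/2}$ of a uniform $m$-dimensional subspace. Hence \emph{the restriction of $\mathcal N$ to $S$ has the same law as the kernel of} (\ref{rep}).

The matrix $P$ is independent of $(\Omega_0,Y_S)$. Given $P$, we can write $y_l=\mathcal Tx_l$ with independent admissible vectors $x_l$. These list the normalized real and imaginary parts of the $l$th columns of $\Omega_0$ and $Y_S^\dag$, omitting parts of zero variance. The real-linear map $\mathcal T$ is the same for every $l$, because $\xi$ and $g$ have the same second moments.

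\begin{lemma}
\label{deloc}
(a) For all $n,n',\rho$ and $i$,
\[
\E\frac{(\re\zeta_i)^4}{|\re\zeta|^4}\le\frac c{n^2}.
\]
(b) For fixed $\xi$ and $m$, the variables $(n\ell_i)^2$ are uniformly integrable over all $n,n',\rho,i$ and all assignments of the two laws to the entries.
\end{lemma}

\emph{Proof.} Take $k=d+m$, with $m=1$ in (a). Both claims are trivial for $n<k$. For any vector $u$, convexity of $1/x$ gives
\begin{equation}
\label{avg}
\frac{|u_i|^2}{|u|^2}\le\frac{k-1}{n-1}\ \operatorname*{avg}_{S'}\frac{|u_i|^2}{|u_{S'}|^2},
\end{equation}
where $S'$ runs over the sets of $k-1$ indices different from $i$. Averaging preserves bounds on second moments and uniform integrability of squares. So it suffices to treat one set $S=\{i\}\cup S'$. We use (\ref{rep}) and condition on $P$.

(a) The $d\times d$ matrix $B=[y_l]_{l\in S'}$ is almost surely invertible. Up to a positive factor, $\zeta_S$ has the law of $e^{\jj\phi}(1,-B^{-1}y_i)$, with $\phi$ uniform and independent. Define the real-linear map
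\[
\Lambda x=\frac{\re(e^{\jj\phi}B^{-1}\mathcal Tx)}{\cos\phi}\in\mathbb R^d .
\]
Then $(\re\zeta_i)^2/|\re\zeta_{S'}|^2$ has the law of $|\Lambda x_i|^{-2}$. Moreover, $\Lambda$ sends the vectors $x_l$, $l\in S'$, to the standard basis of $\mathbb R^d$.

Let $\Pi_0$ be the projection onto $(\ker\mathcal T)^\perp$. It has rank $2d$, depends only on $P$, and satisfies $\Lambda=\Lambda\Pi_0$. Thus $X=[\Pi_0x_l]_{l\in S'}$ is a right inverse of $\Lambda$, and the $d$ singular values of $\Lambda$ are at least $1/\|X\|$. If $\Pi$ projects onto $(\ker\Lambda)^\perp$, it follows that
\[
|\Lambda x_i|^{-4}\le\|X\|^4\,|\Pi x_i|^{-4}.
\]
The pair $(X,\Pi)$ is independent of $x_i$. The two bounds of Lemma \ref{ball} show that the expectation is at most $c$.

(b) Put
\begin{equation}
\label{white}
w_l=(I+PP^\dag)^{-1/2}y_l,
\end{equation}
so that $\E w_lw_l^\dag=I$. A vector $u$ in the kernel of (\ref{rep}) satisfies $\sum_{l\in S}u_lw_l=0$. Hence
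\[
\frac{|u_i|^2}{|u_{S'}|^2}\le|w_i|^{-2}\sum_{l\in S'}|w_l|^2 .
\]
The two factors on the right are independent. It is therefore enough that their squares be uniformly integrable, uniformly in $P$.

The eigenvalues of the real covariance of $w_i$ come in pairs $\lambda,1-\lambda$. Hence $|w_i|^2\ge\frac12|\Pi x_i|^2$ for a projection $\Pi$ of rank $d$ depending only on $P$. Lemma \ref{ball} gives $\E|w_i|^{-6}\le c$.

Each real coordinate of $w_l$ has the form $v^Tx_l$ with $|v|\le1$. Split each block of $x_l$ into a bounded centered part and a centered part that is small in $L^4$. This splits $v^Tx_l$ into a term bounded in $L^6$ and a term small in $L^4$, uniformly in $v$. So $|w_l|^4$ is uniformly integrable. \hfill$\blacksquare$

\begin{lemma}
\label{emp}
Fix $\xi$ with $b<1$. Let $n=M\to\infty$, and let each column of $Y$ have identically distributed entries. The parameters $n'$ and $\rho$ may vary arbitrarily with $M$. Put $z=\sqrt M\,\zeta/|\zeta|$. Then the empirical moments of $z_1,\dots,z_M$ of order at most four converge in probability to those of a standard complex Gaussian.
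\end{lemma}

\emph{Proof.} The $z_i$ are exchangeable, and $|z_1|^4$ is uniformly integrable by Lemma \ref{deloc}(b). It is therefore enough to prove that their empirical law converges weakly, in probability. We may pass to subsequences throughout. Fix $k\ge2$ and a set $S$ of $k$ coordinates, and use (\ref{rep}) and (\ref{white}) with $m=1$. The line through $\zeta_S$ has the law of the kernel of the $(k-1)\times k$ matrix $W=[w_l]_{l\in S}$.

\emph{Step 1: $W$ becomes Gaussian.} Let $p_a$ be the $a$th column of $P$. The entry $\bar Y_{la}$ enters $w_l$ with a coefficient vector of squared length $p_a^\dag(I+PP^\dag)^{-1}p_a$. We claim that the largest of these lengths tends to zero in probability.

If $n'$ stays bounded, then $K\le(Y_{S^c}^\dag Y_{S^c})^{-1}\to0$ by the law of large numbers, so $P\to0$. Suppose instead that $n'\to\infty$. The squared length is at most the $a$th diagonal entry of the projection onto the range of $P^\dag$. The columns of $P^\dag$ are $k-1$ independent circular Gaussian vectors with covariance $K$. By (\ref{schur}), Lemma \ref{deloc}(b) applies to their span, with $Y_{S^c}^\dag$ and $\bar\xi$ in place of $Y$ and $\xi$. The sum of the squares of those diagonal entries thus has mean $O(1/n')$, which proves the claim.

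Given $P$, the $w_l$ are iid with $\E w_lw_l^\dag=I$ and $\|\E w_lw_l^T\|\le b$. By Lindeberg's theorem, $W$ converges along a subsequence to a mixture of Gaussian matrices whose iid columns have these two properties. The limit has full rank almost surely, so the kernel converges in law as well.

\emph{Step 2: the kernel in the Gaussian case.} Left multiplication by a unitary matrix preserves the kernel. By Takagi's factorization we may thus assume that the rows of $W$ are independent, and that row $r$ has iid Hoyt entries with parameter $b_r\le b$. By the Kac-Rice formula \cite{AW}, the density of the kernel at a unit vector $v$, relative to the uniform law, is
\[
f(v)=\text{const}_k\prod_{r=1}^{k-1}\big(1-b_r^2|v^Tv|^2\big)^{-1/2}\ \E\Big[\,\big|\det(W|_{v^\perp})\big|^2\ \Big|\ Wv=0\Big].
\]
Here the product is proportional to the density of $Wv$ at zero.

Conditioning keeps the rows independent and centered. It can only decrease their covariances on $v^\perp$, which were equal to the identity. The squared determinant is a nonnegative Hermitian form in each row. So the conditional expectation is at most its value when all $b_r=0$, and in that case $f=1$. It follows that
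\[
f(v)\le\big(1-b^2|v^Tv|^2\big)^{-(k-1)/2}\le\Upsilon^{-b^2},\qquad\Upsilon=\big(1-|v^Tv|^2\big)^{(k-1)/2}.
\]
For uniform $v$, the variable $|v^Tv|^2$ has the beta law with parameters $1$ and $(k-1)/2$. Hence $\Upsilon$ is uniform on $(0,1)$. An event of uniform probability $\delta$ therefore has probability at most $\delta^{1-b^2}/(1-b^2)$ under $f$.

For uniform $v$, the empirical law of the numbers $\sqrt k\,v_l$ tends in probability to the standard complex Gaussian as $k\to\infty$. By the last bound the same holds under $f$, uniformly in the $b_r$.

\emph{Step 3: return to all coordinates.} By exchangeability, $(z_l)_{l\in S}$ may be regarded as a random sample from $z_1,\dots,z_M$. The sample mean of a bounded function is within $O(k^{-1/2})$ of its full mean in $L^2$. Since $\E|z_1|^4$ is bounded, we likewise have $|z_S|^2/k=1+O(k^{-1/2})$ in $L^2$. Steps 1 and 2 describe $z_S/|z_S|$ up to a phase. Letting $M\to\infty$ and then $k\to\infty$ completes the proof. \hfill$\blacksquare$

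\section{Proofs of Equations (\ref{two}), (\ref{out}) and (\ref{ex})}

Replace the columns of $H$ by Hoyt columns one at a time. In one such step let $Y$ consist of the other $N-1$ columns, and take $G$ and $\zeta$ as in Appendix C, with $n=M$. Let $h$ be the column being replaced and $\mathbf g$ its replacement. Put $Q=\rho h^\dag Gh$ and $Q'=\rho\,\mathbf g^\dag G\mathbf g$. Then $\Cx-\CH_q$ is the sum of $N$ terms of the form
\[
\Delta=\E\ln(1+Q)-\E\ln(1+Q').
\]

Given $\zeta$, the variables $\eta_i=2\sqrt\rho\,\re(\bar\zeta_ih_i)$ are independent and centered. Write their variances as $2s\alpha_i$ with $\sum\alpha_i=1$, so that
\begin{equation}
\label{alpha}
s\alpha_i=\rho\big[(1+b)(\re\zeta_i)^2+(1-b)(\im\zeta_i)^2\big].
\end{equation}
Define
\[
L=\sum_i\alpha_i^2,\qquad D(u)=\re\prod_i\E\big[e^{\jj\sqrt{u/s}\,\eta_i}\,\big|\,\zeta\big]-e^{-u}.
\]
Averaging $\exp(\jj\sqrt t\sum\eta_i)$ over $\zeta$ gives $e^{-tQ}$. The same is true with $\mathbf g$ and $Q'$, for which the conditional characteristic function is $e^{-ts}$. Therefore
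\begin{equation}
\label{lap}
\E[e^{-tQ}-e^{-tQ'}\mid Y]=\E[D(ts)\mid Y].
\end{equation}

\emph{Estimate of $D$.} The variable $\sqrt{u/s}\,\eta_i$ has variance $2u\alpha_i\le2u\sqrt L$. For $u\le u_0=1/(4\sqrt L)$ this is at most $1/2$, and we may expand the logarithm of each factor in $D$. Use the fourth moment bound in (\ref{reg}) and $\sum\alpha_i^{3/2}\le\sqrt L$. The sum of the logarithms then has real part $-u+O(u^2L)$ and imaginary part $O(u^{3/2}\sqrt L)$. The imaginary part enters $D$ through its cosine. Hence
\begin{equation}
\label{small}
|D(u)|\le cL(u^2+u^3)e^{-u},\qquad u\le u_0 .
\end{equation}

Concavity of the logarithm gives $\ln(1+2u\alpha_i)\ge(\alpha_i/\sqrt L)\ln(1+2u\sqrt L)$. By the second bound in (\ref{reg}), which also holds for $g$, both terms of $D(u)$ are at most $(1+2u\sqrt L)^{-1/(A\sqrt L)}$ in modulus. Since $L\le1$,
\begin{equation}
\label{large}
\int_{u_0}^\infty|D(u)|\frac{du}u\le2\int_{1/2}^\infty(1+x)^{-1/(A\sqrt L)}\frac{dx}x\le cL^2 .
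\end{equation}

By (\ref{alpha}),
\[
\alpha_i\le\frac{(\re\zeta_i)^2}{|\re\zeta|^2}+\frac{(\im\zeta_i)^2}{|\im\zeta|^2}.
\]
The vectors $\zeta$ and $\jj\zeta$ have the same law, so Lemma \ref{deloc}(a) gives $\E L\le c/M$ for every $b$. Together with (\ref{small}) and (\ref{large}), this yields
\begin{equation}
\label{key}
\E\int_0^\infty|D(u)|\frac{du}u\le\frac{c_A}M .
\end{equation}

\emph{Proof of (\ref{two}).} Equations (\ref{fru}) and (\ref{lap}) give
\begin{equation}
\label{delta}
\Delta=-\E\int_0^\infty e^{-u/s}D(u)\frac{du}u .
\end{equation}
Hence $|\Delta|\le c_A/M$. Summing over the $N$ steps proves (\ref{two}).

\emph{Proof of (\ref{out}).} The left side is the Wasserstein distance $W_1$ between the two laws of $\mathcal I$. This distance also equals the $L^1$ distance between distribution functions. Let $E$ be an independent exponential variable of mean one. With $t=e^{-x}$,
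\[
\mathbb P\big(\ln(1+Q)-\ln E\le x\mid Y\big)=e^{-t}\,\E[e^{-tQ}\mid Y].
\]
By (\ref{lap}) and (\ref{key}), each replacement therefore moves the law of $\mathcal I-\ln E$ by at most $c_A/M$ in $W_1$. Replacing $\ln E$ by its mean in the first and last laws costs at most twice its standard deviation, which is $2\pi/\sqrt6<3$. This proves (\ref{out}).

\emph{Proof of (\ref{ex}).} Fix $\xi$ with $b<1$. Take any sequence with $M\to\infty$, along which $N$, $\rho$ and the replacement step vary arbitrarily. It suffices to show that $M\Delta+\kappa\chi^2/2\to0$.

First consider a deterministic sequence of vectors $\zeta$ for which the empirical moments of $z=\sqrt M\zeta/|\zeta|$ converge as in Lemma \ref{emp}. Then $s=\rho|\zeta|^2(1+o(1))$ and $L=O(1/M)$. Also
\[
\sqrt{u/s}\,\eta_i=(1+o(1))\sqrt{u/M}\,(\bar z_ih_i+z_i\bar h_i).
\]
Fix $u$. The third cumulants of these variables sum to $o(M^{-1/2})$, because the third moments of the limiting Gaussian vanish. Of its fourth moments only that of $|z|^4$ is nonzero, and it equals $2$. The coefficient of $|z_i|^4$ in the fourth cumulant of $\bar z_ih_i+z_i\bar h_i$ is $6\kappa$. Hence the fourth cumulants sum to $(12\kappa+o(1))u^2/M$.

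Since $\E|\xi|^4<\infty$ and $\max\alpha_i\to0$, the remainders in the fourth-order expansions of the logarithms sum to $o(L)$. Thus $MD(u)\to\frac\kappa2u^2e^{-u}$. Dominated convergence, using (\ref{small}) and (\ref{large}), gives
\begin{equation}
\label{lim}
M\int_0^\infty e^{-u/s}D(u)\frac{du}u=\frac\kappa2\Big(\frac{\rho|\zeta|^2}{1+\rho|\zeta|^2}\Big)^2+o(1).
\end{equation}

By Lemma \ref{emp}, (\ref{lim}) holds in probability for the random $\zeta$. Its left side is at most $cML$ in modulus, and
\[
ML\le\Big(\frac{1+b}{1-b}\Big)^2\frac1M\sum_i|z_i|^4 .
\]
This is uniformly integrable by Lemma \ref{deloc}(b), so we may take expectations in (\ref{lim}). In view of (\ref{delta}), it remains to show that
\begin{equation}
\label{last}
\frac{\rho|\zeta|^2}{1+\rho|\zeta|^2}-\chi\to0\quad\text{in probability.}
\end{equation}

Pass to a subsequence on which $N/M\to y\in[0,1]$ and $\rho M\to r\in[0,\infty]$. Suppose first that $r<\infty$. Then $\chi$ tends to the root $\chi_r\in[0,1)$ of $r(1-\chi_r)(1-y\chi_r)=\chi_r$. Given $Y$, the variable $\rho|\zeta|^2$ has mean $\rho\operatorname{tr}G$ and variance at most $\rho^2M\to0$. The Mar\v{c}enko-Pastur law holds for independent centered entries of unit variance with bounded fourth moments \cite{BS}. It gives
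\[
\rho\operatorname{tr}G\to r(1-y\chi_r)=\frac{\chi_r}{1-\chi_r}.
\]
When $y=0$ or $r=0$, this limit follows directly from $M-N\le\operatorname{tr}G\le M$. This proves (\ref{last}) for finite $r$.

If $r=\infty$, then $\chi\to1$. Write $\zeta=G^{1/2}\omega$ with $\omega$ standard complex Gaussian. Then $\rho|\zeta|^2=\omega^\dag(\rho^{-1}I+YY^\dag)^{-1}\omega$ increases with $\rho$. Compare with $\rho=r'/M$ for fixed $r'$, and use $\chi_{r'}\to1$ as $r'\to\infty$. It follows that $\rho|\zeta|^2\to\infty$ in probability. This proves (\ref{last}) in all cases, and with it (\ref{ex}). \hfill$\blacksquare$

\end{document}
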